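# Finite rounding of convex gradients and stability of free-steering relaxation for sums of univariate and well-conditioned costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study dual coordinate ascent for minimizing $\sum_j f_j(B_jx)$ under linear constraints. Each $f_j$ is closed and strictly convex. It is either an arbitrary such function of one variable, or a finite cofinite function of several variables satisfying an angle condition. For an injective matrix $B$ and under a relative interior condition, the primal iterates move by at most a constant times the sum of the initial residual and the line search error. This holds for every order of relaxation, even with inconsistent constraints. For feasible problems and free steering, the limiting error is at most a constant times the line search error. The constants depend on the costs only through the angle. The angle condition is necessary for classes invariant under rotations and linear perturbations, and Lipschitz dependence of solutions on the right-hand side cannot replace it. Our main tool is a rounding theorem: for any slope-dependent tolerance, one finite set of slopes suffices to approximate the conjugate gradients of all direct sums of such functions by polyhedral ones.

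**Key words.** Convex programming, relaxation methods, dual coordinate ascent, stability, polyhedral Lyapunov functions, differential inclusions.

## 1 Introduction

We are concerned with the problem

$$\text{minimize}\quad f(x)=\sum_{j=1}^N f_j(B_jx),\tag{1.1a}$$
$$\text{subject to}\quad (Ax)_i\le b_i\ \ (i\in I),\qquad (Ax)_i=b_i\ \ (i\notin I),\tag{1.1b}$$

where $A$ is an $m\times n$ matrix, $B_j$ is an $n_j\times n$ matrix and $f_j$ is strictly convex. Entropies and network flow costs have this form. So does a smooth strongly convex function plus $\ell_1$, total variation or barrier terms.

Relaxation methods [Hil57, Bre67] solve (1.1) by changing one multiplier at a time. For his class of B-functions, Kiwiel [Kiw97] proved that they converge under *free steering*, which only asks that no constraint be abandoned. His proof needs every step to be an ascent step for the dual functional, and it confines the iterates to a level set of a Bregman distance. These level sets degenerate when the terms of $f$ are badly scaled, and ascent is lost when residuals are computed with errors. We ask for which costs the method is nevertheless stable.

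Three lines of earlier work bear on this question. First, Euclidean projections onto finitely many hyperplanes, affine sets or polyhedra stay bounded in any order [ADW84, Mes96, BaT26]. Second, a single diagonally weighted projection is bounded independently of the weights [Ste89, Tod90], and static error bounds underlie the analysis of almost cyclic methods in [LuT93]. Third, relaxation with errors resembles Craciun's toric differential inclusions [Cra19, Cra26], in which the two sets of variables are related by the logarithm. Boundedness and persistence of weakly reversible mass-action systems were recently proved in [Ope26]; see also [LNWH26]. We borrow from that line of work the use of polyhedral barriers whose active slopes track the current point within a slope-dependent tolerance. The plateau argument in Lemma 4.2 has the same origin.

Our basic result, Theorem 3.6, constructs such barriers for all direct sums of *$\gamma$-round* functions, with slopes in a finite set that does not depend on the functions. Every closed proper strictly convex function of one variable is round. In several variables roundness is an angle condition, which holds under bounded conditioning. The terms may have arbitrary relative scales.

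Under Assumption 2.3 we deduce that

$$\|x^k-x^1\|\le\kappa\,\big(\rho(p^1)+\sup_l\varepsilon_l\big),\qquad \limsup_k\|x^k-x^*\|\le\kappa\kappa'\limsup_k\varepsilon_k .$$

Here $\rho(p^1)$ is the initial residual and $\varepsilon_k$ is the line search error. The first bound holds for every order and needs no feasibility. The second requires feasibility and free steering. The constant $\kappa$ depends only on $A$, the $B_j$ and $\gamma$, while $\kappa'$ also depends on the underrelaxation bound. Neither constant is explicit.

The method is described in §2. The rounding theorem is proved in §3 and applied in §4. In §5 we show that the angle condition is necessary for rotation-invariant classes. We also give a cost for which solutions are globally Lipschitz in $b$, for every system of equations, yet cyclic relaxation with bounded errors diverges. In §6 we treat dynamics that need not come from an optimization problem.

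Our terminology is that of [Roc70]. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm, in which distances are measured. The $i$th coordinate vector is $e^i$, and $B$ is the matrix with block rows $B_j$.

## 2 Round functions and the algorithm

**Definition 2.1.** Let $\gamma\in(0,1]$. A closed proper convex function $\varphi$ on $\mathbb R^k$, strictly convex on its domain, is *$\gamma$-round* if either $k=1$, or $\varphi$ and $\varphi^*$ are finite and

$$\langle h-h',z-z'\rangle\ge\gamma\,|h-h'|\,|z-z'|\qquad\forall h\in\partial\varphi(z),\ h'\in\partial\varphi(z').\tag{2.1}$$

For $k=1$, (2.1) is automatic. Roundness is preserved by positive multiples, translations, dilations and addition of affine functions.

**Examples 2.2.**

1. A $\mu$-strongly convex function with an $L$-Lipschitz gradient is $(\mu/L)$-round.
2. Let $f=f_0+\sum_j\varphi_j(\langle c^j,\cdot\rangle)$, with $f_0$ as in Example 1 and $\varphi_j$ closed proper convex on $\mathbb R$. Moving a small multiple of $\langle c^j,\cdot\rangle^2$ from $f_0$ to the $j$th term gives the form (1.1a) with $\gamma=\mu/(2L)$.

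**Assumption 2.3.** (i) Each $f_j$ is $\gamma$-round.
(ii) $B$ is injective, and some $x$ satisfies $B_jx\in\operatorname{ri}\operatorname{dom}f_j$ for all $j$.
(iii) The set $P=\{p: p_i\ge0\ \forall i\in I,\ -A^Tp\in\operatorname{im}\partial f\}$ is nonempty.

Then $f$ is strictly convex and $\partial f(x)=\sum_jB_j^T\partial f_j(B_jx)$ [Roc70, Thm 23.9]. By [Roc70, Thms 25.5, 26.1, 26.3], $P$ is convex and $x(p)=\nabla f^*(-A^Tp)$ is continuous on it. The residual $r(p)=Ax(p)-b$ is the gradient of the concave dual functional, so $r_i$ is nonincreasing in $p_i$. We measure optimality by $\rho=\max_i\rho_i$, where

$$\rho_i(p)=\max\{r_i(p),0\}\ \text{ if } i\in I\text{ and }p_i=0,\qquad \rho_i(p)=|r_i(p)|\ \text{ otherwise.}$$

**Algorithm 2.4.**

*Step 0 (Start).* Choose $p^1\in P$ and $\omega\in(0,1)$. Set $k=1$.

*Step 1 (Steering).* Choose an index $i=i_k$ and a tolerance $\varepsilon_k\ge0$.

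*Step 2 (Line search).* Find $p^{k+1}=p^k+t_ke^i\in P$ such that

$$t_kr_i(p^{k+1})\ge-\varepsilon_k|t_k|,\tag{2.2}$$
$$\rho_i(p^{k+1})\le(1-\omega)\rho_i(p^k)+\varepsilon_k.\tag{2.3}$$

*Step 3.* Increase $k$ by 1 and return to Step 1.

We put $x^k=x(p^k)$. The order is *free-steering* if every index is chosen infinitely often.

The steps of [Kiw97] without overrelaxation satisfy (2.2)–(2.3) with $\varepsilon_k=0$. They exist whenever (1.1) is feasible, i.e., has a feasible point in $\operatorname{dom}f$. This is shown in [Kiw97, §2] using only essential smoothness of $f^*$ and weak duality. If such a step is computed with an error of at most $\varepsilon_k/2$ in $b_i$, then (2.2)–(2.3) still hold, although the dual functional may decrease.

## 3 Rounding

Fix $n_1,\dots,n_N$, let $d=\sum_jn_j$, and let $E:\mathbb R^d\to(0,\infty)$ be an arbitrary function. We want to approximate $\sum_jf_j^*$ by a polyhedral function whose active slope $y$ is within $E(y)$ of the true gradient. Uniformity in the $f_j$ will come from an ultraproduct, so we first solve the problem over an ordered field $\mathbb F\supset\mathbb R$.

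If $t\in\mathbb F$ is bounded by a real number, $\operatorname{st}t$ is its standard part. We write $t=O(e)$ if $|t|\le Ce$ for some real $C$. Slopes and all numbers denoted by $\eta$ are real. We are given the following data.

- For a *scalar block* ($n_j=1$): a nondecreasing map $\xi_j$ from $\Omega_j=\mathbb F$ onto a compact real interval $X_j\subset[-1,1]$. We fix $G_j(s)\in\xi_j^{-1}(s)$ for $s\in X_j$. The *mass* of $[a,b]\subset X_j$ is $G_j(b)-G_j(a)$.
- For a *vector block* ($n_j>1$): a scale $0<\mu_j\in\mathbb F$ and a real convex $C^1$ function $F_j$ on $(-2,2)^{n_j}$. We put $\Omega_j=\{h\in\mathbb F^{n_j}:\|h\|\le\mu_j\}$ and $\xi_j(h)=\nabla F_j(\operatorname{st}(h/\mu_j))$. The range $X_j$ of $\xi_j$ is compact.

Let $\xi:\Omega\to X$ be the product map. A *polyhedral function* is the maximum of a finite list of functions $\langle y,h\rangle-c$ with $y\in\mathbb R^d$ and $c\in\mathbb F$. It is *$\eta$-correct at $(h,z)$* if each slope $y$ active at $h$ satisfies $\|y-z\|\le E(y)-\eta$. We write $W\approx_e\Phi$ if $|W-\Phi-c|\le e$ on $\Omega$ for some $c\in\mathbb F$.

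A *grid* $T$ assigns a nonempty finite set $T_j\subset X_j$ to each scalar block. It declares each vector block either *free* or *pinned* at a point $z_j\in X_j$. Its *box* $Q=Q(T)$ has sides $\operatorname{conv}T_j$, $X_j$ or $\{z_j\}$, respectively. Inclusion of boxes is understood to keep pinned blocks pinned. Let $\pi_Q:X\to Q$ be the blockwise nearest point map, and let $\xi^Q=\pi_Q\circ\xi$.

For a scalar block, let $\sigma_{T_j}$ be the nondecreasing step function with values in $T_j$ that jumps at $G_j((s+s')/2)$ for consecutive $s,s'\in T_j$. Thus $\sigma_{T_j}(t)$ is a point of $T_j$ nearest to $\xi_j(t)$. The *model* of $T$ is $\Phi_T=\sum_j\Phi_{T,j}$, where

- $\Phi_{T,j}$ is a primitive of $\sigma_{T_j}$ for a scalar block;
- $\Phi_{T,j}(h)=\mu_jF_j(\operatorname{st}(h/\mu_j))$ for a free block;
- $\Phi_{T,j}(h)=\langle z_j,h\rangle$ for a pinned block.

For $\varphi:\mathbb F\to[0,\infty)$, the notation $\int\varphi\le e$ means that $\int\psi\le e$ for each real-valued step function $\psi$ of bounded support with $0\le\psi\le\varphi$. For $0<e\in\mathbb F$, a grid is *$e$-fine* if $\int|\sigma_{T_j}-\xi_j^Q|\le e$ for all scalar blocks and $\mu_j=O(e)$ for all free blocks. A *refinement* enlarges the sets $T_j$ and keeps the box.

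**Lemma 3.1.** *Let $T$ be $e$-fine. Then $\Phi_{T'}\approx_{2Ne}\Phi_T$ for every refinement $T'$. For each real $\theta>0$, some refinement is $\theta e$-fine.*

*Proof.* Fix a scalar block, and let $\varphi=|\sigma_{T_j}-\xi^Q_j|$ and $\varphi'=|\sigma_{T'_j}-\xi_j^Q|$. Since $\varphi'\le\varphi$, the step function $|\sigma_{T_j}-\sigma_{T_j'}|/2$ lies below $\varphi$. This gives the first claim.

Among step functions $0\le\psi\le\varphi$, choose $\psi_0$ for which $\operatorname{st}(\int\psi/e)$ is less than $\theta/2$ below its supremum. The set $H=\{\psi_0>0\}$ has length at most $Ce$ for some real $C>0$. Refine so that $\varphi'\le\theta/(2C)$. If $0\le\psi\le\varphi'$, then $\int_H\psi\le\theta e/2$. Also $\psi_0+\psi1_{\mathbb F\setminus H}\le\varphi$, so $\int_{\mathbb F\setminus H}\psi\le\theta e/2$. ∎

Let $Z\subset Q$ be compact. A polyhedral function *fits* $(Q,Z)$ if, for some $\eta>0$, it is $\eta$-correct at $(h,\xi^Q(h))$ whenever $\operatorname{dist}(\xi^Q(h),Z)\le\eta$.

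**Lemma 3.2.** *Let $Z\subset X$ be compact and let $W$ fit $(Q,Z\cap Q)$. For some $\eta>0$, $W$ is $\eta$-correct at $(h,z)$ whenever $\pi_Qz=\xi^Q(h)$ and $z\in X$ is within $\eta$ of both $Q$ and $Z$.*

*Proof.* By compactness, points close to both sets are close to their intersection, and there are none if it is empty. Moreover, $\|z-\pi_Qz\|=\operatorname{dist}(z,Q)$. ∎

Put $K=20N$. A *task* is a triple $(T,Z,e)$ with $T$ an $e$-fine grid and $Z\subset Q(T)$ compact. A *solution* is a polyhedral $W\approx_{Ke}\Phi_T$ that fits $(Q(T),Z)$. Tasks with $Z=\emptyset$ are solvable, since finitely many tangent planes approximate each free $\Phi_{T,j}$ within $e$.

A *patch* for $(T,Z,e)$ at $z\in Z$ is a polyhedral function $U$ such that, for some $\eta>0$ and with $Q=Q(T)$:

- (P1) $U\le\Phi_T+Ke$ on $\Omega$;
- (P2) $U(h)>\Phi_T(h)+3Ne$ if $\|\xi^Q(h)-z\|<\eta$;
- (P3) $U$ is $\eta$-correct at $(h,\xi^Q(h))$ if $\operatorname{dist}(\xi^Q(h),Z)\le\eta$ and $U(h)\ge\Phi_T(h)-3Ne$.

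The set $Z'$ of points of $Z$ without a patch is compact. A *successor* of the task is $(T',Z',e/K)$, where $T'$ is an $(e/K)$-fine refinement of $T$.

**Lemma 3.3.** *A successor of an unsolvable task is unsolvable.*

*Proof.* Let $W'$ solve the successor, with constant $\eta'$. By Lemma 3.1 we may assume $|W'-\Phi_T|\le3Ne$. The open $\eta'$-neighborhood of $Z'$ and finitely many balls from (P2) cover a neighborhood of $Z$. Let $W$ be the maximum of $W'$ and the corresponding patches. Then $|W-\Phi_T|\le Ke$.

Let $\xi^Q(h)$ be close to $Z$. If a patch attains $W(h)$, it is correct by (P3). If $W'$ attains $W(h)$, then by (P2) $\xi^Q(h)$ lies in none of the balls, so it is within $\eta'$ of $Z'$. Thus $W$ solves the original task. ∎

The next lemma glues solutions of very different scales. Let $\mathbb S$ be an order-convex real subspace of $\mathbb F$. We call its elements *small*.

**Lemma 3.4.** *Let $S$ be a grid with box $Q$, and let $Z\subset Q$ be compact. Suppose that:*

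*(a) $\mu_j$ is small for all free blocks;*
*(b) for scalar blocks, every compact interval in $Q_j\setminus S_j$ has small mass;*
*(c) every task $(T,Z\cap Q(T),e)$ with $Q(T)\subset Q$ and small $e$ is solvable.*

*Then some polyhedral $W$ fits $(Q,Z)$ and satisfies $W\approx_e\Phi_S$ for a small $e\ge0$.*

*Proof.* If $\mathbb S=\{0\}$, then $Q$ is a point, no block is free, and we take $W=\Phi_S$. Assume $\mathbb S\neq\{0\}$.

*Step 1: pieces.* Fix a scalar block and omit its index. Let $s\in S$, and let $\bar s$ be the midpoint between $s$ and a neighbor in $S$. Call this side of $s$ *steep* if the integral of $|\xi-s|$ between $G(\bar s)$ and $G(s)$ has no small upper bound.

Cut $Q$ between each $s$ and each of its steep sides. This partitions $Q$ into intervals, possibly singletons, which we call *pieces*. At each cut, a closed end of one piece meets an open end of another. Assign integer ranks to the pieces so that, at each cut, the second piece has rank larger by one.

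For a piece $J$, let $H_J\subset\mathbb F$ be the interval on which $\sigma_S\in J$, with its endpoints. If $J$ is the open interval between two neighbors in $S$, let $H_J=\{G(\bar s)\}$. At an open end of $J$, the interval $H_J$ stops at $G(\bar s)$.

Let $T$ be finite and nonempty with $J\cap S\subset T\subset J$, and let $\xi^T$ be $\xi$ clipped to $\operatorname{conv}T$. Let $u$ be a primitive of $\sigma_T-\sigma_S$ vanishing at a point of $H_J$. Inside $H_J$ we have $\sigma_S\in T$, so

$$|\sigma_T-\xi^T|\le|\sigma_S-\xi^T|,\qquad|\sigma_T-\sigma_S|\le2|\sigma_S-\xi^T|.$$

There $|\sigma_S-\xi^T|$ vanishes when $\xi$ is on a steep side or outside $Q$, and is at most $|\sigma_S-\xi|$ otherwise. Hence there is a small $M>0$, independent of the block, $J$ and $T$, such that $\int_{H_J}|\sigma_T-\xi^T|\le M$ and $|u|\le M$ on $H_J$.

To the right of $H_J$ we have $\sigma_S\ge\sup J\ge\sigma_T$, and symmetrically on the left. Therefore

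$$-M-2\operatorname{dist}(t,H_J)\le u(t)\le M,\tag{3.1}$$

and $u$ does not increase as $t$ moves away from $H_J$.

*Step 2: solutions on cells.* A *cell* $C$ is a choice of one piece in each scalar block. Its rank is the sum of their ranks. We treat the ranks $r$ in increasing order. At rank $r$ we are given a small $\beta_r^0\ge10NM$ that dominates the scales of the free blocks. For the lowest rank, take any such element.

For each open end $s$ of each piece, steepness gives a step function $\psi\le|\xi-s|$ between $G(\bar s)$ and $G(s)$ with $\int\psi\ge\beta^0_r$. Where $\psi>0$, $\xi$ stays a positive real distance from $s$. By (b), there is a small $l_r>0$ such that each $\psi$ is supported in the segment of length $l_r$ from $G(\bar s)$ towards $G(s)$.

Let $t_r$ be the far end of this segment. Then $\xi(t_r)$ has not reached $s$, for otherwise the integral defining steepness would be at most $2l_r$. Choose a real $d_r>0$ below all the numbers $|\xi(t_r)-s|$, and put $\beta_r=\max\{\beta_r^0,d_rl_r\}$.

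For a piece $J$, form the set $T^r_J$ from $J\cap S$ and the points $\xi(t_r)$ at the open ends. For a right open end $s$, add those values of $s-\psi$ that lie in the convex hull of this set. Use $s+\psi$ at a left open end. On each segment we then have $\sigma_S=s$ and $|\sigma_{T^r_J}-s|\ge\max\{\psi,d_r\}$. Thus the function $u=u_J^r$ of Step 1 satisfies

$$u_J^r\le M-\beta_r\quad\text{at and beyond }t_r.\tag{3.2}$$

With $T=T^r_J$, the function $|\sigma_T-\xi^T|$ vanishes outside $H_J$ and the segments. Its integral is therefore at most $M+4l_r=O(\beta_r)$. By Lemma 3.1 we can refine $T^r_J$ so that this integral is at most $e_r=\beta_r/(10K)$. Refinement preserves (3.1)–(3.2).

For a cell $C=(J_j)$ of rank $r$, let $T_C$ consist of the sets $T^r_{J_j}$, with vector blocks as in $S$. Let $Q_C$ be its box. By (c), the task $(T_C,Z\cap Q_C,e_r)$ has a solution $W_C$. We normalize it so that

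$$\Big|W_C(h)-\Phi_S(h)-\frac{\beta_r}2-\sum_ju^r_{J_j}(h_j)\Big|\le\frac{\beta_r}{10}.\tag{3.3}$$

Let $\eta_r$ serve in Lemma 3.2 for all these $W_C$, and let it be less than half of every gap in the sets $S_j$. By (b), the masses of the intervals from $s\pm\eta_r$ to the adjacent midpoints $\bar s$ have a small bound $\lambda_r\ge0$. Set

$$\beta^0_{r+1}=10\big(\beta_r+N(M+l_r+\lambda_r)\big).$$

*Step 3: gluing.* Let $W=\max_CW_C$. Each $h$ has a cell with $h_j\in H_{J_j}$ in all scalar blocks. Hence (3.1) and (3.3) give $\Phi_S\le W\le\Phi_S+\max_r\beta_r$.

Suppose that $W_C(h)=W(h)$, where $C$ has rank $r$, and put $z=\xi^Q(h)$. By Lemma 3.2 it suffices to show that $\operatorname{dist}(z,Q_C)\le\eta_r$.

Since $W_C(h)\ge\Phi_S(h)$, each $u^r_{J_j}(h_j)$ is at least $-0.7\beta_r$. By (3.2), no $h_j$ has reached a point $t_r$. So $z$ does not leave $Q_C$ through an open end.

Next, suppose that $z_j>s+\eta_r$ for a closed right end $s$ of $J_j$; left ends are symmetric. Replace $J_j$ by the next piece $J'$ to get a cell $C'$ of rank $r+1$. The function $u^{r+1}_{J'}-u^r_{J_j}$ is nondecreasing. By (3.1) it is at least $-2M-2\lambda_r$ at $G_j(s+\eta_r)$, and hence at $h_j$.

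In any other scalar block $i$, the difference $u^{r+1}_{J_i}-u^r_{J_i}$ is constant beyond $H_{J_i}$ at a closed end. At an open end, $h_i$ is at most $l_r$ beyond $H_{J_i}$. So this difference is at least $-2M-2l_r$ at $h_i$. Now (3.3) gives

$$W_{C'}(h)-W_C(h)\ge0.4\beta_{r+1}-0.6\beta_r-2N(M+l_r+\lambda_r)>0,$$

a contradiction. ∎

**Lemma 3.5.** *Every task is solvable.*

*Proof.* Starting from an unsolvable task, we construct unsolvable tasks $(T^\alpha,Z_\alpha,e_\alpha)$ for all ordinals $\alpha$. Their boxes $Q_\alpha$ and sets $Z_\alpha$ will be nested, and $e_\alpha$ will strictly decrease. This is impossible because $\mathbb F$ is a set.

Lemma 3.3 provides the successor steps, so consider a limit ordinal. Below, $\alpha$ ranges over its predecessors. Put

$$Q_\infty=\bigcap Q_\alpha,\qquad Z_\infty=\bigcap Z_\alpha,\qquad \mathbb S=\{t:|t|<e_\alpha\ \forall\alpha\}.$$

The set $Z_\infty$ is nonempty by compactness. Since $e_{\alpha+1}=e_\alpha/K$, $\mathbb S$ is an order-convex real subspace. Each vector block is eventually free or eventually pinned, so $Q_\infty$ is a box.

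*Step 1: choice of a box.* In a scalar side of $Q_\infty$, call $s$ a *right wall* if it is the right endpoint, or if for each $\eta>0$ the part of this side in $(s,s+\eta)$ contains a compact interval whose mass is not small. Define left walls symmetrically. Decreasing limits of right walls are right walls, and similarly on the left.

Fix $z^0\in Z_\infty$. A *basin* is obtained from $Q_\infty$ by two operations. Every free block whose scale is not small is pinned at $z_j^0$. Every scalar side is shrunk to an interval from a left wall to a right wall. By compactness and Zorn's lemma, there is a minimal basin $R$ among those meeting $Z_\infty$.

Shrink the scalar sides of $R$ to get the smallest box $Q$ containing $Z_\infty\cap R$. A scalar side $[a,b]$ of $Q$ has no right wall in $[a,b)$ and no left wall in $(a,b]$, since cutting there would contradict minimality. Thus every point of $[a,b]$ has a punctured relative neighborhood whose compact intervals have small mass.

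A finite subcover gives a grid $S$ with box $Q$ satisfying (a) and (b) of Lemma 3.4. If (c) fails for $Z=Z_\infty\cap Q$, we have the required next task. Otherwise Lemma 3.4 gives a function $W$. We show that, for large $\alpha$, $W$ plus a constant is a patch for task $\alpha$ at each point of the nonempty set $Z_\infty\cap Q$. This contradicts $Z_\infty\subset Z_{\alpha+1}$.

*Step 2: choice of $\alpha$.* Points close to both $R$ and $Z_\infty$ are close to $Q$. By Lemma 3.2, there is $\eta>0$ such that $W$ is $\eta$-correct at $(h,z)$ whenever

$$\pi_Qz=\xi^Q(h),\qquad\operatorname{dist}(z,R)\le\eta,\qquad\operatorname{dist}(z,Z_\infty)\le2\eta.\tag{3.4}$$

Let $b\le b'$ be the right ends of scalar sides $Q_j$ and $R_j$. If $b'$ is not the right end of $Q_{\infty,j}$, choose $[w,w']\subset(b',b'+\eta)\cap Q_{\infty,j}$ whose mass is not small. Call $(w-b)(G_j(w')-G_j(w))$ its *height*. Do the same on the left.

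For a newly pinned block, write $z^0_j=\nabla F_j(v^0)$ with $\|v^0\|\le1$, and let

$$D_j(v)=F_j(v)-F_j(v^0)-\langle z_j^0,v-v^0\rangle .$$

This function is nonnegative and can vanish only where $\nabla F_j(v)=z^0_j$. So there is a real $c_j>0$ with $D_j(v)\ge c_j$ whenever $\|v\|\le1$ and $\|\nabla F_j(v)-z_j^0\|\ge\eta$. The height of this block is $c_j\mu_j$.

No height is small. Choose $\alpha$ so large that the vector blocks have their final status, $Q_\alpha$ is within $\eta$ of $Q_\infty$, $Z_\alpha$ is within $\eta$ of $Z_\infty$, and all heights exceed $Ke$, where $e=e_\alpha$.

*Step 3: the patch.* Refine $T^\alpha$ to $T$ by adding the sets $S_j$ and the points $w$. Put $u_j=\Phi_{S,j}-\Phi_{T,j}$ and $z=\xi^{Q_\alpha}(h)$. We claim that, after adding constants,

$$u_j\le e;\qquad u_j(h_j)\ge-e\ \text{ if $z_j$ is close enough to }Q_j;\qquad u_j(h_j)\le e-Ke\ \text{ if }\operatorname{dist}(z_j,R_j)>\eta.\tag{3.5}$$

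Consider a scalar side $Q_j=[a,b]$. The functions $\sigma_{S_j}$ and $\sigma_{T_j}$ agree when $z_j$ is close to $S_j$. The rest of $[G_j(a),G_j(b)]$ is covered by finitely many intervals of small length. So $u_j$ can be normalized to be small on $[G_j(a),G_j(b)]$.

To the right of this interval, $u_j$ is nonincreasing, and it is constant while $z_j$ stays close to $b$. If $z_j>b'+\eta$, then $[w,w']$ was defined and $h_j>G_j(w')$. On $[G_j(w),G_j(w')]$ the slope of $u_j$ is at most $b-w$, so $u_j$ has dropped by at least the height. The left side is symmetric.

For a newly pinned block, $u_j(h_j)$ differs from $-\mu_jD_j(\operatorname{st}(h_j/\mu_j))$ by a constant and an infinitesimal multiple of $\mu_j$. This value of $D_j$ is at most $2n_j\|z_j-z^0_j\|$ by convexity, and $\mu_j=O(e)$. Hence (3.5) holds. For the other vector blocks, $u_j=0$.

By Lemmas 3.1 and 3.4, some $U=W+c$ satisfies

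$$\Big|U-\Phi_{T^\alpha}-8Ne-\sum_ju_j\Big|\le3Ne .$$

Now (3.5) gives (P1) and (P2). If $\operatorname{dist}(z,R)>\eta$, it also gives $U(h)-\Phi_{T^\alpha}(h)\le12Ne-Ke<-3Ne$. Hence the hypotheses of (P3) imply (3.4), and $U$ is a patch. ∎

We can now return to real functions.

**Theorem 3.6.** *For all $n_1,\dots,n_N$, $\gamma$ and $E:\mathbb R^d\to(0,\infty)$, there is a finite set $Y\subset\mathbb R^d$ with the following property. For any $\gamma$-round functions $f_j$ on $\mathbb R^{n_j}$, there are a nonempty $Y'\subset Y$, real numbers $c_y$ $(y\in Y')$ and $\tau>0$ such that*

$$\|y-z\|<E(y)$$

*whenever $\|z\|\le1$, $h_j\in\partial f_j(z_j)$ for all $j$, and $y\in Y'$ maximizes $\langle y,h\rangle-c_y$ over $Y'$ to within $\tau$.*

*Proof.* We first normalize the blocks. If $n_j=1$, let $\zeta_j$ be $(f_j^*)'$ clipped to $[-1,1]$. By essential smoothness, it extends by constants to a nondecreasing, uniformly continuous function on $\mathbb R$.

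If $n_j>1$, let $\zeta_j=\nabla f_j^*$, which maps $\mathbb R^{n_j}$ onto itself. Translating $h_j$ only changes the $c_y$, so assume $\zeta_j(0)=0$. Let $\mu_j=\max\{|h|:\|\zeta_j(h)\|\le1\}$.

We use a theorem of Kovalev [Kov07]. A nonconstant map $\zeta:\mathbb R^k\to\mathbb R^k$, $k\ge2$, whose graph satisfies (2.1) is quasisymmetric:

$$|\zeta(h')-\zeta(h)|\le\chi\!\left(\frac{|h'-h|}{|h''-h|}\right)|\zeta(h'')-\zeta(h)|\qquad(h''\ne h),$$

where $\chi$ is a homeomorphism of $[0,\infty)$ depending only on $\gamma$. Take $h=0$ and let $h''$ attain $\mu_j$. This bounds $\zeta_j$ uniformly on the cube of radius $3\mu_j$. Next take $|h''-h|=\mu_j$. It follows that the maps $v\mapsto\zeta_j(\mu_jv)$ on $[-2,2]^{n_j}$ have a common modulus of continuity.

Suppose the theorem is false, and choose a counterexample for each finite nonempty $Y$. Take an ultrafilter on these sets containing every family $\{Y:Y\supset Y_0\}$. Let $\mathbb F$ be the corresponding ultrapower of $\mathbb R$, and let $\xi_j$ be the standard part of the ultraproduct of the maps $\zeta_j^Y$.

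For a scalar block, $\xi_j$ is nondecreasing. Its range is the limit of the closures of the ranges of $\zeta^Y_j$, which is a compact interval. For a vector block, the Arzelà–Ascoli theorem gives a convex $C^1$ function $F_j$ with $\xi_j(h)=\nabla F_j(\operatorname{st}(h/\mu_j))$. We are thus in the setting of this section.

The grid consisting of the endpoints of the scalar $X_j$, with all vector blocks free, is $e$-fine for large $e\in\mathbb F$. Lemma 3.5 with $Z=X$ gives a polyhedral $W$ that is $\eta$-correct at every $(h,\xi(h))$.

By Łoś's theorem, for some $Y$ containing the slopes of $W$, there are real offsets such that every slope active at $h$ satisfies $\|y-\zeta^Y(h)\|\le E(y)-\eta/2$. This holds on the polyhedron where $\|h_j\|\le\mu^Y_j$ for all vector blocks, and $\zeta^Y$ is uniformly continuous there.

On this polyhedron, for small $\tau$, the set where $y$ is active to within $\tau$ is either empty or within $O(\tau)$ of the set where $y$ is active. This follows from Hoffman's bound [Hof52]. Hence the conclusion holds for the counterexample indexed by $Y$, a contradiction. ∎

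## 4 Stability and convergence

Assumption 2.3 holds throughout this section. After multiplying the constraints by a positive number, we may assume that $\|Ax\|\le\|Bx\|/2$ for all $x$.

**Lemma 4.1.** *For each $\eta\in(0,1/2]$ there is $\delta\in(0,\eta]$, depending only on $A,B,\gamma,\eta$, with the following property. Let $\Lambda>0$ and $s\in\mathbb R^m_+$, and let $B_j\bar x\in\operatorname{cl}\operatorname{dom}f_j$ for all $j$. Put $\hat r(p)=A(x(p)-\bar x)-s$. Then there are $\tau>0$ and finitely many functions*

$$\ell(p)=\langle w-Au,p\rangle-c,\qquad w\ge0,\quad w_i=0\ \text{ if }s_i=0,$$

*one of which has $u=0$, whose maximum $W$ behaves as follows. If $p\in P$, $\|B(x(p)-\bar x)\|\le\Lambda$ and $\ell(p)\ge W(p)-\tau$, then:*

*(a) $\|B(x(p)-\bar x-u)\|<\eta\Lambda$, and $u=0$ if $x(p)=\bar x$;*
*(b) $\langle w-Au,v\rangle\le0$ for every $v$ with $v_i\hat r_i(p)\ge-\delta\Lambda|v_i|$ for all $i$.*

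*Proof.* We may assume $s_i\le\Lambda$. Indeed, lowering $s_i$ to $\Lambda$ increases $\hat r_i(p)$ but leaves it negative, so it preserves the hypothesis on $v$.

Write $A=\tilde AB$. On pairs $y=(y',y'')\in\mathbb R^d\times\mathbb R^m$ consider the following linear functionals: all coordinates, the components of $\tilde Ay'-y''$, and finitely many functionals of $y'$ with common kernel $\operatorname{im}B$. Choose $E(y)\le\eta$ so small that $\|z-y\|<E(y)$ implies $|\lambda(z-y)|<|\lambda(y)|/2$ for each listed $\lambda$ with $\lambda(y)\ne0$.

Take $Y$ from Theorem 3.6, with $m$ additional scalar blocks. Let $\delta\in(0,\eta]$ be at most half of each nonzero $|\lambda(y)|$, $y\in Y$. Then, for $y\in Y$,

$$\|z-y\|<E(y),\quad\pm\lambda(y)>0\quad\Longrightarrow\quad\pm\lambda(z)>\delta.\tag{4.1}$$

Apply the theorem to the functions $f_j(B_j\bar x+\Lambda\,\cdot)/\Lambda$ and the indicators of the points $s_i/\Lambda$. For $p$ as in the statement, choose $h_j\in\partial f_j(B_jx(p))$ with $B^Th=-A^Tp$. The point corresponding to $(h,p)$ is $z=(B(x(p)-\bar x),s)/\Lambda$.

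By (4.1), each slope active at $(h,p)$ has the form $(Bu,w)/\Lambda$ with $w$ as stated. Keep only the slopes of this form and multiply by $\Lambda$. Since $\langle Bu,h\rangle=-\langle Au,p\rangle$, we obtain functions $\ell$ of the required form. Properties (a) and (b) follow from $E\le\eta$ and (4.1).

Finally, the rescaled $f_j$ have subgradients at points arbitrarily near $0$. By (4.1), a slope active at such subgradients is kept and has $u=0$. ∎

A continuous piecewise affine path $p(t)\in P$, $t\ge0$, is an *$\varepsilon$-path* if $\dot p_ir_i(p)\ge-\varepsilon|\dot p_i|$ almost everywhere, for all $i$. Several multipliers may move at once. By (2.2) and monotonicity of $r_i$, the polygon through the points $p^k$ is an $\varepsilon$-path if $\varepsilon_k\le\varepsilon$ for all $k$.

**Lemma 4.2.** *There is $\kappa=\kappa(A,B,\gamma)$ such that every $\varepsilon$-path satisfies*

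$$\|x(p(t))-x(p(0))\|+\rho(p(t))\le\kappa\,\big(\rho(p(0))+\varepsilon\big)\qquad\forall t.$$

*Proof.* Let $\rho^0=\rho(p(0))$. Apply Lemma 4.1 with $\eta=1/2$, $\bar x=x(p(0))$ and any $\Lambda>(\rho^0+\varepsilon)/\delta$. Take $s_i=\max\{-r_i(p(0)),0\}$ if $i\in I$ and $p_i(0)=0$, and $s_i=0$ otherwise. Then $\|\hat r-r\|\le\rho^0$. By (b), $W(p(t))$ is nonincreasing as long as $\|B(x(p(t))-\bar x)\|\le\Lambda$.

Let $\ell$ be active at $p(0)$. It has $u=0$, and $w\ge0$ is supported on multipliers that start at their lower bound $0$. Hence

$$\ell(p(t))\ge\ell(p(0))=W(p(0))\ge W(p(t)).$$

So $\ell$ stays active, and (a) gives $\|B(x(p(t))-\bar x)\|<\Lambda/2$. By continuity this holds for all $t$.

Each $r_i$ therefore varies by at most $\Lambda/2$. If $i\in I$ and $p_i(t)>p_i(0)=0$, then $r_i\ge-\varepsilon$ at some earlier time. It follows that $\rho(p(t))\le\rho^0+\varepsilon+\Lambda/2$. Let $\Lambda\downarrow(\rho^0+\varepsilon)/\delta$ and use the injectivity of $B$. ∎

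**Lemma 4.3.** *If (1.1) is feasible and the order is free-steering, then $\limsup\rho(p^k)\le\kappa_1\limsup\varepsilon_k$, where $\kappa_1=\kappa_1(A,B,\gamma,\omega)$.*

*Proof.* Let $\varepsilon=\limsup\varepsilon_k<\infty$. Then $R=\limsup\rho(p^k)$ is finite by Lemma 4.2. Fix $R'>R+\varepsilon$, and restart the sequence at a late iterate.

By Hoffman's bound, some $\bar x$ satisfying (1.1b) and $B_j\bar x\in\operatorname{cl}\operatorname{dom}f_j$ lies within a constant times $R'$ of this iterate. By Lemma 4.2, the remaining path satisfies

$$\|B(x(p(t))-\bar x)\|\le\Lambda:=CR',\qquad C=C(A,B,\gamma)\ge1.$$

Apply Lemma 4.1 with $s=b-A\bar x$ and $\eta=\omega/(6C)$. Then $\hat r=r$. The function with $u=0$ shows that $W$ is bounded below on $P$.

Suppose that $\varepsilon<\delta\Lambda$. Then $W(p(t))$ eventually decreases to a limit $W_\infty$. Once it is below $W_\infty+\tau/2$, part (b) shows that each function $\max\{\ell(p(t)),W_\infty-\tau/2\}$ is nonincreasing. Some $\ell$ is active at arbitrarily large times, so this $\ell$ stays within $\tau$ of $W$. By (a), each $r_i$ eventually stays in an interval of length $\eta\Lambda$.

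Fix $i$ and a large $k$ with $i_k=i$. If $\omega|r_i(p^k)|\le2\eta\Lambda$, then $\rho_i\le3\eta\Lambda/\omega$ from then on. Otherwise (2.3) gives

$$|r_i(p^{k+1})|\ge|r_i(p^k)|-\eta\Lambda>(1-\omega)|r_i(p^k)|+\eta\Lambda\ge\rho_i(p^{k+1}).$$

Thus $i\in I$, $p_i^{k+1}=0$ and $r_i(p^{k+1})<0$. Since $|r_i(p^k)|>2\eta\Lambda$, we have $r_i<-\eta\Lambda$ from then on. By (2.2), $p_i$ remains zero, and so does $\rho_i$.

In both cases $R\le3\eta\Lambda/\omega=R'/2$. We have shown that either $R'\le\varepsilon/(\delta C)$ or $R\le R'/2$. Letting $R'\downarrow R+\varepsilon$ gives $R\le\max\{1,1/(\delta C)\}\,\varepsilon$. ∎

**Lemma 4.4.** *If (1.1) is feasible, $\rho(p^k)\to0$ and $x^k\to\bar x$, then $\bar x$ solves (1.1).*

*Proof.* Clearly $\bar x$ satisfies (1.1b). Let $x\in\operatorname{dom}f$ be feasible, and put $v=(x-\bar x)/2$. For large $k$, the multipliers of constraints inactive at $\bar x$ vanish. Hence $\langle p^k,Av\rangle\le0$ and $f(x^k+v)\ge f(x^k)$.

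Cancel the terms with $B_jv=0$. For the others, $B_j(\bar x+v)$ is interior to $\operatorname{dom}f_j$, where $f_j$ is continuous. By lower semicontinuity,

$$\sum_{B_jv\ne0}f_j(B_j\bar x)\le\sum_{B_jv\ne0}f_j(B_j(\bar x+v))<\infty .$$

The cancelled terms are finite at $B_j\bar x=B_jx$. So $f(\bar x)\le f(\bar x+v)<\infty$, and convexity gives $f(\bar x)\le f(x)$. ∎

Let $\Delta$ be the distance from $b$ to the set of right-hand sides for which (1.1) is feasible.

**Theorem 4.5.** *Under Assumption 2.3 there are constants $\kappa=\kappa(A,B,\gamma)$ and $\kappa'=\kappa'(A,B,\gamma,\omega)$ such that Algorithm 2.4 has the following properties.*

*(a) For every order, $\|x^k-x^1\|+\rho(p^k)\le\kappa\,(\rho(p^1)+\sup_l\varepsilon_l)$ for all $k$.*

*(b) For every free-steering order, $\limsup\rho(p^k)\le\kappa'(\Delta+\limsup\varepsilon_k)$.*

*(c) If (1.1) is feasible, it has a unique solution $x^*$, and $\|x(p)-x^*\|\le\kappa\rho(p)$ on $P$. Under free steering, therefore, $\limsup\|x^k-x^*\|\le\kappa\kappa'\limsup\varepsilon_k$.*

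*Proof.* Part (a) is Lemma 4.2.

For (b), let $b'$ be a feasible right-hand side. Replacing $b$ by $b'$ changes each $\rho_i$ by at most $\|b'-b\|$. So (2.2)–(2.3) hold for the new problem with tolerances $\varepsilon_k+2\|b'-b\|$. Apply Lemma 4.3 and take $\kappa'=2\kappa_1+1$.

For (c), run the method cyclically from $p$ with $\varepsilon_k=0$. By Lemma 4.3, $\rho(p^k)\to0$. Applying (a) from late iterates shows that $\{x^k\}$ is Cauchy. Its limit is a solution by Lemma 4.4, and it is the only one by strict convexity. The error bound now follows from (a). ∎

## 5 The role of the assumptions on the cost

**Proposition 5.1.** *Let $\mathcal G$ be a class of finite, cofinite, strictly convex functions on $\mathbb R^k$, closed under orthogonal changes of variables and addition of linear functions. The following are equivalent.*

*(a) For all $A$ and injective $B$, the bound of Theorem 4.5(a) holds with one constant for all costs (1.1a) with $f_j\in\mathcal G$.*
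*(b) All members of $\mathcal G$ are $\gamma$-round for one $\gamma>0$.*

*Proof.* Theorem 4.5 shows that (b) implies (a). Conversely, let $\varphi\in\mathcal G$, $h\in\partial\varphi(z)$ and $h'\in\partial\varphi(z')$ with $h\ne h'$. After an orthogonal change of variables, $h-h'=|h-h'|e^1$.

Minimize $\varphi-\langle h,\cdot\rangle$ subject to $x_1=z_1'$. Then $x(0)=z$, and one exact step leads to $z'$. Thus $\|z-z'\|\le\kappa\langle e^1,z-z'\rangle$, which gives (2.1) with $\gamma=1/(\kappa\sqrt k)$. ∎

This argument uses only the sensitivity of solutions. One might therefore expect stability whenever solutions are Lipschitz in the data. The next example shows that this is false. Spiraling orbits of coordinate descent were used for a different purpose in [BoP22].

**Theorem 5.2.** *There is a finite, cofinite, strictly convex $f$ on $\mathbb R^2$ such that:*

*(a) for every $A$, the solution of $\min\{f(x):Ax=b\}$ is globally Lipschitz in $b\in\operatorname{im}A$;*
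*(b) for the constraints $x_1=x_2=0$, Algorithm 2.4 has a cyclic run with $\varepsilon_k=2$ and $\|x^k\|\to\infty$.*

*Proof.* The plane is tiled by the square $|h_1|+|h_2|\le2$, the sector $\Sigma=\{|h_2-2|\le h_1\}$ and the three images of $\Sigma$ under quarter turns. Let $F$ be invariant under quarter turns, with

$$F(h)=|h|^2/4-1\ \text{ on the square},\qquad F(h)=h_1^2/2+h_2-2\ \text{ on }\Sigma .$$

At $(t,2-t)$, $0\le t\le2$, both formulas give $t^2/2-t$, and the gradient jumps by $(t/2)(1,1)$ on entering $\Sigma$. At $(t,t+2)$, $t\ge0$, the two adjacent sectors give $t^2/2+t$. There the gradient jumps from $(t,1)$ to $(-1,t+2)$ on leaving $\Sigma$.

Hence $F$ is convex. Its distributional Hessian takes values in the cone $\mathcal K$ generated by the matrices $vv^T$ with $v\in\{e^1,e^2,e^1\pm e^2\}$. Put

$$f=F^*+\theta,\qquad\theta(x)=\sqrt{1+x_1^2}+\sqrt{1+x_2^2}.$$

Since $F$ is finite and grows quadratically, $f$ is finite and cofinite. It is strictly convex because $\theta$ is.

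(a) The cone $\mathcal K$ consists of the symmetric matrices with $|H_{12}|\le\min\{H_{11},H_{22}\}$. It therefore contains the inverses of its invertible members. Let $F_\nu$ be a mollification of $F$ plus $\nu|\cdot|^2$. Then the Hessians of $F_\nu$, $F_\nu^*+\theta$ and $(F_\nu^*+\theta)^*$ all lie in $\mathcal K$.

For each vector $a$ there is $C_a$ with $|Ha|\le C_a\langle a,Ha\rangle$ on $\mathcal K$, because this holds for the four generators. Integrate this inequality along $a$ and let $\nu\to0$. Since $\operatorname{dom}\theta^*$ is compact, $(F^*_\nu+\theta)^*\to f^*$ pointwise, so the gradients converge [Roc70, Thm 25.7]. We obtain

$$|\nabla f^*(ta)-\nabla f^*(t'a)|\le C_a\,|\langle a,\nabla f^*(ta)-\nabla f^*(t'a)\rangle|.$$

This is (a) for matrices of rank one. Ranks zero and two are trivial.

(b) Let $g=-p$, and suppose that $g_1=t\ge2$. Choose $t'\in(t-1,t+1)$ such that $x=(t'-1,2)$ satisfies $t'+\partial_1\theta(x)=t$. Since $x\in\partial F(t',t'+2)$, we have $(t',t'+2)+\nabla\theta(x)\in\partial f(x)$.

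Thus changing only $g_2$ leads to this point $x$, with residual $x_2=2$ and new value $g_2\ge t+1$. This step satisfies (2.2)–(2.3) with $\varepsilon_k=2$. After a quarter turn we are in the same position, with $t$ larger by at least one. Repeating the step gives $\|x^k\|\to\infty$. ∎

## 6 Additional remarks

Theorem 3.6 does not refer to constraints, and it applies to other dynamics as well.

**Theorem 6.1.** *Let $V$ be a set-valued map on $\mathbb R^d$. Suppose that each $y$ has a neighborhood $O_y$ with $\langle y,v\rangle\le0$ for all $v\in V(O_y)$. Given the block sizes, $\gamma$ and $R\in(0,1]$, there is $\delta>0$ such that the following holds for all $\gamma$-round $f_j$.*

*Let $h(t)$ be absolutely continuous, with $h_j(t)\in\partial f_j(z_j(t))$ and $\|z(0)\|\le\delta$. Suppose that for almost all $t$, $\dot h(t)$ lies in the convex cone generated by the sets $V(z')$ with $\|z'-z(t)\|\le\delta$. Then $\|z(t)\|<R$ for all $t\ge0$.*

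*Proof.* Choose $E(y)\le R/2$ so that the ball of radius $2E(y)$ about $y$ lies in $O_y$, and $E(y)\le\|y\|/2$ for $y\ne0$. Take $Y$ from Theorem 3.6 and let $\delta=\min_YE$.

While $\|z(t)\|\le1$, the polyhedral function of that theorem is nonincreasing along $h(t)$. Only the slope $0$ can be active at $h(0)$, so it remains active. Hence $\|z(t)\|<R/2$, and continuity of $z$ completes the proof. ∎

The hypothesis holds for $V=-M$ if $M$ is continuous and $\langle M(y),y\rangle>0$ for $y\ne0$. The map $M$ need not be a gradient. Thus $0$ is stable for the corresponding mirror dynamics, uniformly over all $\gamma$-round regularizers and all relative speeds of the blocks.

It also holds for $V(z)=\{v\in V_0:\langle v,z\rangle\le0\}$ with $V_0$ finite. This case is invariant under rescaling of $z$, so any initial point and any bounded error give a bounded trajectory. For example, let $h_j$ be concentrations, and let $z_j$ be any increasing bijection of $h_j\in(0,\infty)$ onto $\mathbb R$. Consider a reversible reaction network in which a reaction with source complex $c$ has rate $k(t)\exp\langle c,z\rangle$, with all $k(t)$ between two positive constants. The net flux along a reaction vector $v$ can be positive only when $\langle v,z\rangle$ is below a fixed constant. Hence the concentrations stay bounded and bounded away from zero. The choice $z_j=\ln h_j$ is mass-action kinetics.

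The proof of Theorem 3.6 gives no bound on the size of $Y$, and hence no estimate of $\kappa$. Our results also give no rate of convergence, and they do not assert that the multipliers converge.
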